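# Backward Importance Sampling Makes Adam Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

With constant averaging parameters and one example per step, Adam does not converge in general, because each gradient is divided by a second moment that contains it. We show that this can be cured without touching the optimizer, by choosing only the order of the examples and their bounded scalar weights. Our sampler never looks at a gradient. Its weights make the second moment a function of the *future* of the sampling order, and the order is then drawn backward in time by importance sampling.

On every smooth finite sum of $n$ terms that is bounded below, and for all constants $\beta_1<\sqrt{\beta_2}<1$, Adam then converges at the rate of SGD with no error floor. Some of the weights are negative, and we locate, up to a logarithm, the point at which they become indispensable. When $\rho=n\log(1/\beta_2)$ is small, they form a fraction $e^{-\Omega(1/\sqrt\rho)}$ of the steps, and making them positive leaves a floor of that order. When $\rho\gg\log n$, there is a smooth convex problem on which Adam diverges for every order and all nonnegative weights of polynomial range, and under every adaptive importance sampling rule.

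## 1 Introduction and Motivation

Adam [1] and RMSProp replace the cumulative second moment of AdaGrad [2] by a moving average with a constant parameter $\beta_2$. Reddi et al. [3] showed that this breaks convergence: for all $\beta_1<\sqrt{\beta_2}$ there is a stochastic convex problem on which Adam fails. The known remedies change the update [3, 4, 5], send an averaging parameter to one [6, 7, 8], let the batch grow [9], or supply variance reduced gradients [10].

For the unchanged algorithm on a fixed finite sum, Zhang et al. [11] prove convergence to a neighborhood of the critical points when $\beta_2$ is large. They obtain exact convergence under strong growth, which makes the noise vanish at critical points. The neighborhood is real: Dereich and Jentzen [12] show that Adam is attracted to the zeros of a vector field that differs from the gradient.

A separate line of work adapts the sampling probabilities [13, 14, 15]. Gutierrez, Li, Challu and Dubrawski [16] joined the two lines in their double adaptive method DASGrad, and Liu et al. [17] later combined Adam with a bandit sampler. These works choose the probabilities to reduce variance, and DASGrad keeps the AMSGrad correction of [3] in its update. Yet the bias of Adam comes from the same sampling noise. This suggests a more basic question about double adaptation: **can the probabilities repair the moments?**

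We answer it with three results.

1. A sampler that is unbiased given the future, and not given the past, removes the bias exactly. Unmodified Adam then converges for all constants $\beta_1<\sqrt{\beta_2}<1$ and all $\epsilon\ge0$ (Theorem 1).
2. If the memory $1/(1-\beta_2)$ spans many passes over the data, nonnegative weights suffice, up to a floor smaller than every power of $n(1-\beta_2)$ (Theorem 2).
3. If the memory is shorter than one pass by a logarithmic factor, no adaptive probabilities can prevent divergence, even with access to all the gradients (Theorem 3).

That the correlation between the gradient and the second moment is at fault is the insight of AdaShift [4] and ADOPT [5], which remove it by delaying the second moment inside the optimizer. Our device for generating a backward process online is a form of coupling from the past [18]. To our knowledge, Theorem 1 is the first exact convergence guarantee for Adam with constant averaging parameters that uses single scaled example gradients and allows arbitrary gradient noise at the critical points.

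## 2 Adaptive Gradient Methods

**Notation.** Squares, roots, absolute values and quotients of vectors are taken entrywise, with $0/0=0$. Examples are indexed by $i\in[n]$, where $n\ge2$, and coordinates by $j\in[d]$. An example may stand for a fixed minibatch. Throughout, $0\le\beta_1<\sqrt{\beta_2}<1$, $\epsilon\ge 0$, and

$$
\gamma=\frac{\beta_1}{\sqrt{\beta_2}},\qquad N=\frac1{1-\beta_2},\qquad \lambda=\log\frac1{\beta_2},\qquad \rho=n\lambda .
$$

For $\beta_2$ near one, $1/\rho\approx N/n$ is the memory of Adam measured in passes over the data.

**Stochastic Optimization Framework.** We minimize $f=\frac1n\sum_if_i$ over $\mathbb R^d$. Each $\nabla f_i$ is $L$-Lipschitz in the Euclidean norm, and $f^*=\inf f>-\infty$. Convexity is not assumed. Put

$$
\sigma(\theta)=\Big(\frac1n\sum_i\nabla f_i(\theta)^2\Big)^{1/2},\qquad
S(\theta)=\sum_j\frac{\nabla_jf(\theta)^2}{\sigma_j(\theta)+\epsilon}\ \ge\ \frac{\|\nabla f(\theta)\|_2^2}{\|\sigma(\theta)\|_\infty+\epsilon}.
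\tag{1}
$$

Thus $S$ is the squared gradient norm in the metric that Adam estimates. It vanishes exactly at the critical points.

**Adaptive Moments Methods.** A *schedule* is a sequence of examples $i_t$ and scalar weights $w_t$. A step may be *idle*, in which case no example is used and $w_t=0$. The weight multiplies the loss, so the optimizer itself is unchanged.

> **Algorithm 1: Adam on a schedule**
>
> Input: $\theta_1$ and deterministic step sizes $\alpha_t\ge0$. Set $m_0=v_0=0$. For $t=1,2,\dots$
>
> 1. $g_t=w_t\nabla f_{i_t}(\theta_t)$
> 2. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
> 3. $\theta_{t+1}=\theta_t-\alpha_t\,m_t/(\sqrt{v_t}+\epsilon)$

The initialization correction $\sqrt{1-\beta_2^t}/(1-\beta_1^t)$ of [1] can be included in $\alpha_t$.

**Adaptive Probabilities Methods.** These methods choose a distribution $p_t$ using the past, draw $i_t\sim p_t$, and set $w_t=1/(np_{t,i_t})$. Then $g_t$ is unbiased given the past. The quotient $g_t/(\sqrt{v_t}+\epsilon)$ is biased, since its denominator is not known until the draw is made.

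**Backward Probabilities.** Let $h_{t,i}=\min\{r>t:i_r=i\}-t$ be the waiting time until example $i$ is next used. For integers $h\ge1$ define

$$
p(h)=\frac1{Z\sqrt{\beta_2^{-h}-1}},\qquad w(h)=\frac1{n\,p(h)},\qquad Z=\sum_{h=1}^n\frac1{\sqrt{\beta_2^{-h}-1}} .
$$

Suppose that each use of an example is weighted according to the wait until its next use, so that $|w_t|=w(h_{t,i_t})$. With $A=(1-\beta_2)Z^2/n$, put

$$
V_t(\theta)=\frac An\sum_i\beta_2^{-h_{t,i}}\,\nabla f_i(\theta)^2 .
$$

We have $h_{t-1,i}=h_{t,i}+1$ for $i\ne i_t$, and $h_{t-1,i_t}=1$. Only the term $i=i_t$ therefore survives in $V_t-\beta_2V_{t-1}$, and

$$
V_t(\theta)=\beta_2V_{t-1}(\theta)+(1-\beta_2)\big(w_t\nabla f_{i_t}(\theta)\big)^2 .
\tag{2}
$$

So $V_t(\theta)$ obeys the second moment recursion of Adam at a frozen parameter, current gradient included. **Yet it depends only on the steps after $t$.**

We can now generate the schedule from later steps to earlier ones. Given the later steps, draw $i_t=i$ with probability $p(h_{t,i})$. The waiting times are distinct, so these probabilities sum to at most one, and the remaining probability goes to an idle step. The weight $w(h_{t,i_t})$ is exactly the importance weight of this draw. Hence, for every fixed $\theta$ and all $t\ge s$,

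$$
\mathbb E\left[\frac{w_s\nabla f_{i_s}(\theta)}{\sqrt{V_t(\theta)}+\epsilon}\ \middle|\ \text{steps after }s\right]=\frac{\nabla f(\theta)}{\sqrt{V_t(\theta)}+\epsilon}.
\tag{3}
$$

The cases $t>s$ take care of momentum.

One correction is needed. Since $\sum_hp(h)<\infty$, an example could fail ever to be drawn again. We therefore divide time into blocks of length

$$
H=\max\{2n,\lceil1/\lambda\rceil\},
$$

and occasionally *force* a step, so that every example occurs in every block. The other steps are called *free*. The weight of a forced step receives a fair random sign. This preserves (2) and makes the left side of (3) zero at that step.

We call the resulting sampler BIS, for backward importance sampling, and specify it fully in Section 4. The variant in which all signs are positive is called BIS$^+$.

## 3 Convergence Analysis

The proofs are in the Appendix. The letter $C$ denotes constants bounded by a fixed polynomial in $H$, $e^\rho$ and $1/(1-\gamma)$. They do not depend on $d$, $\epsilon$, $T$, the step sizes or the losses. Let $\mathcal T$ be the set of steps that are not among the first $n$ of their block. It contains at least half of every block.

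### 3.1 Convergence of Adam with Backward Sampling

**Theorem 1.** *Let $\{\theta_t\}$ be generated by Adam on the BIS schedule. For every $T$,*

$$
\sum_{t\in\mathcal T,\ t\le T}\alpha_t\,\mathbb ES(\theta_t)\le C\Big(f(\theta_1)-f^*+dL\sum_{t\le T}\alpha_t^2+\sqrt d\,\|\sigma(\theta_1)\|_2\max_{t\le T}\alpha_t\Big).
$$

The right side has no term proportional to $\sum_t\alpha_t$, so there is no error floor. No bound on the gradients or their variance is assumed, and $\epsilon=0$ is allowed.

**Corollary 1.1.** *Suppose that $\|\nabla f_i\|_\infty\le G$ for all $i$. Then $\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|_2^2$ is $O(1/\sqrt T)$ for $\alpha_t=\alpha/\sqrt T$, and $O(\log T/\sqrt T)$ for $\alpha_t=\alpha/\sqrt t$.*

**Corollary 1.2.** *Let $\alpha_t$ be nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Then $S(\theta_t)\to0$ almost surely. If $\|\sigma\|_2^2\le D_0+D_1\|\nabla f\|_2^2$ for some constants $D_0,D_1$, then $\nabla f(\theta_t)\to0$ almost surely.*

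The last condition is the noise model of [11], where exact convergence requires $D_0=0$.

### 3.2 Convergence with Nonnegative Weights

Let $\mu=\frac1n\sum_i|\nabla f_i|$ and $M=\sum_j\mu_j^2/(\sigma_j+\epsilon)$. The quantity $M(\theta)$ is the value that $S(\theta)$ would take if the gradients of the examples did not cancel. In particular $S\le M\le\|\mu\|_1$.

**Theorem 2.** *Let $\rho\le1/2$, let $T$ be a multiple of $H$, and let $\{\theta_t\}$ be generated by Adam on the BIS$^+$ schedule with constant step size $\alpha>0$. For an absolute constant $c_0$,*

$$
\frac1T\sum_{t\le T}\mathbb ES(\theta_t)\le C\Big(\frac{f(\theta_1)-f^*}{\alpha T}+dL\alpha+\frac{\sqrt d\,\|\sigma(\theta_1)\|_2}T\Big)+\frac{c_0\,\rho\,e^{-1/(7\sqrt\rho)}}{(1-\beta_1)^2}\max_{t\le T}\mathbb EM(\theta_t).
$$

**Corollary 2.1.** *Fix $n$ and $\beta_1$, and suppose that $\|\nabla f_i\|_\infty\le G$ for all $i$. With $\log(1/\beta_2)=1/(49n\log^2T)$ and $\alpha=1/\sqrt T$, Adam on the BIS$^+$ schedule satisfies*

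$$
\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|_2^2=O\big(\mathrm{polylog}(T)/\sqrt T\big).
$$

### 3.3 Divergence of Adaptive Probabilities Methods

The next theorem is deterministic. It applies to schedules chosen with full knowledge of the problem.

**Theorem 3.** *Let $R\ge1$ and $K=\lceil8\log(3nR)/\lambda\rceil$, and suppose that $(1-\gamma)n\ge7K$. In dimension $d=n$, consider the smooth convex losses*

$$
f_i(\theta)=G_0\Big(2n\log\big(1+e^{\theta^{(i)}}\big)-\sum_j\theta^{(j)}\Big),\qquad G_0=1+\epsilon R\sqrt N,
$$

*where $\theta^{(j)}$ is the $j$-th coordinate. Their average is minimized at $0$. Let $\alpha_t$ be nonincreasing. Take any schedule whose nonzero weights, at times $t_1<t_2<\cdots$, satisfy*

$$
w_{t_l}\ge\frac1R,\qquad \limsup_{J\to\infty}\frac1J\sum_{l\le J}\sqrt{w_{t_l}}\le\sqrt R,\qquad\sum_l\alpha_{t_l}=\infty .
$$

*Then $f(\theta_t)\to\infty$ from every starting point.*

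The first two conditions hold whenever the nonzero weights lie in $[1/R,R]$. They also cover importance weights, which may be unbounded.

**Corollary 3.1.** *Take $R=n$, suppose that $(1-\gamma)n\ge 7K$, and let $\alpha_t$ be nonincreasing with $\sum\alpha_t=\infty$. On the problem of Theorem 3, every adaptive probabilities method has $f(\theta_t)\to\infty$ almost surely.*

For fixed $\beta_1$ and $\beta_2$, the hypothesis holds for all large $n$. For $\beta_2\ge1/e$, it holds as soon as $(1-\gamma)\rho\ge63\log(3nR)$. When $\gamma$ is bounded away from one, Theorems 2 and 3 therefore place the transition for nonnegative weights of polynomial range at $1-\beta_2\approx1/n$, up to a factor $O(\log n)$.

## 4 Implementation of Backward Importance Sampling

A backward construction appears to require the whole future. We arrange the draws so that one block of lookahead is enough.

Let $q=p(2H)$. Give each step $t$ a uniform variable $\xi_t\in[0,1)$ and a fair sign $\zeta_t$, all independent. For BIS$^+$, set $\zeta_t=1$. Block $k$ consists of the steps $(k-1)H+1,\dots,kH$.

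> **Algorithm 2: Block $k$ of BIS**
>
> Input: distinct times $\tau_1,\dots,\tau_n$ in block $k+1$. Set $U=[n]$.
>
> For $t=kH$ down to $(k-1)H+1$:
>
> 1. Set $h_i=\tau_i-t$ for all $i$.
> 2. If $|U|<t-(k-1)H$, the step is **free**. Starting at $0$, lay out consecutive intervals in three groups, each in increasing order of $i$:
>    - (a) length $p(h_i)$ for each $i\notin U$;
>    - (b) length $q$ for each $i\in U$;
>    - (c) length $p(h_i)-q$ for each $i\in U$.
>
>    If $\xi_t$ lies in an interval of example $i$, set $i_t=i$ and $w_t=w(h_i)$. If that interval is in group (b), delete $i$ from $U$. If $\xi_t$ lies in no interval, the step is idle.
> 3. Otherwise the step is **forced**. Use $\xi_t$ to choose $i_t$ uniformly from $U$, set $w_t=\zeta_tw(h_{i_t})$, and delete $i_t$ from $U$.
> 4. Unless the step is idle, set $\tau_{i_t}=t$.
>
> Output: the steps of the block and the final times $\tau_1,\dots,\tau_n$.

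**Lemma 1.** *Algorithm 2 is well defined and uses every example. Its final times do not depend on its input times.*

We define the infinite schedule by giving block $k$ the final times of block $k+1$ as its input. By Lemma 1, those times can be found by running block $k+1$ on any input. The sampler thus runs online with $O(H)$ memory and $O(n)$ amortized scalar operations per step. It evaluates no gradients.

**Lemma 2.** *Put $\kappa=6e^{2\rho}$ and $\bar w=\kappa/\sqrt\rho$. Both schedules have the following properties.*

1. *The steps of block $k$ are functions of the random variables of blocks $k$ and $k+1$. The waiting times $h_{t,i}$, and whether $t$ is free, are functions of $\{\xi_r:r>t\}$.*
2. *Nonzero weights satisfy $1/n\le|w_t|\le\bar w$. For all $t\ge0$ and all $\theta$, we have $\sigma(\theta)/\kappa\le\sqrt{V_t(\theta)}\le\kappa\,\sigma(\theta)$.*
3. *The event that $t$ is forced and $i_t=i$ depends only on the variables of the block of $t$. Its probability $\delta_t/n$ is the same for all $i$, and $\delta_t=0$ for $t\in\mathcal T$.*
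4. *If $\rho\le1/2$, the average $\delta$ of $\delta_t$ over a block is at most $\rho\,e^{-1/(14\sqrt\rho)}$.*

## 5 Algorithm Comparison

The table compares the guarantees available when the gradient noise does not vanish at the critical points.

| Method | Update | $\beta_1,\beta_2$ | Input per step | Outcome |
|---|---|---|---|---|
| AMSGrad [3], ADOPT [5] | modified | constant | one gradient | converges |
| Adam [6, 7, 8] | unchanged | one tends to $1$ | one gradient | converges |
| Adam [9] | unchanged | constant | growing batch | converges |
| Adam [11] | unchanged | constant, $\beta_2$ large | one gradient | neighborhood |
| Adaptive probabilities | unchanged | $(1-\gamma)\rho\gg\log n$ | one gradient | can diverge |
| BIS$^+$ | unchanged | constant, $\rho\le1/2$ | at most one gradient | floor $e^{-\Omega(1/\sqrt\rho)}$ |
| BIS | unchanged | any constants with $\gamma<1$ | at most one gradient | converges |

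Theorem 2 measures the floor by comparing $S$ with $M$. Under uniform sampling, the mean step can point uphill while $S/M$ is still of order $\rho^2$.

**Proposition 1.** *Let $n\ge3$, $\beta_1=\epsilon=0$ and $x=n(1-\beta_2)\le1$. In dimension one, let $f_1$ be linear with slope $(1+x/5)(n-1)$, and let the other losses be linear with slope $-1$. Then $f'>0$ and $S\ge(x/11)^2M$. Under independent uniform sampling with unit weights, $\mathbb E\theta_{t+1}>\mathbb E\theta_t$ whenever $\alpha_t>0$.*

To resolve a gradient of relative size $\eta$, uniform sampling therefore needs a memory of order $n/\eta$. With BIS$^+$, a memory of order $n\log^2(1/\eta)$ suffices. With BIS, any memory does.

## 6 Discussion

**Why the weights are bounded.** Weights that tend to zero can replace Adam by another algorithm. If $\epsilon>0$ and the gradients are bounded, they make $\sqrt{v_t}$ negligible, which leaves SGD with momentum. If $\beta_1=\epsilon=0$, the weights $\beta_2^{t/2}$ produce AdaGrad. BIS does neither. Its law is the same in every block, and $\sqrt{V_t}$ stays within a factor $\kappa$ of the root mean square gradient.

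**Other optimizers.** Identity (2) uses only that the averaged statistic is quadratic in the gradient. It also holds for moving averages of $g_tg_t^\top$ and of their linear images, such as Kronecker factors. The same schedule therefore gives the analogue of (3) for any preconditioner computed from such averages with parameter $\beta_2$. We have proved convergence only for Algorithm 1.

**Limitations.** The constants are not optimized, and we report no experiments. The constant of Theorem 1 is polynomial in $H$ and $1/(1-\gamma)$ when $\rho=O(\log n)$, but it grows exponentially with $\rho$. We do not know whether the floor of Theorem 2 can be removed entirely with bounded nonnegative weights, or whether the logarithm in Theorem 3 is necessary.

## 7 Conclusion

The sampler can decide whether an adaptive moment method converges at all. When the memory of Adam is short compared with a pass over the data, no adaptive probabilities prevent divergence. Probabilities computed from the future of the schedule, together with occasional random signs, remove the bias for all constants $\beta_1<\sqrt{\beta_2}<1$. When the memory is long, the signs can be dropped at a superpolynomially small cost.

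## Appendix

### A PROOFS OF LEMMAS 1 AND 2

**Lemma 1.** At the start of each iteration, $|U|\le t-(k-1)H$. This holds initially because $n\le H$. A free step starts with strict inequality, and a forced step lowers both sides by one. Hence $U$ is nonempty at every forced step and empty at the end, so every example is used.

The times $\tau_i$ remain distinct and lie in $(t,(k+1)H]$. The $h_i$ are therefore distinct integers in $[1,2H)$. Since $p$ is decreasing, $p(h_i)\ge q$ and $\sum_ip(h_i)\le\sum_{h\le n}p(h)=1$. The intervals thus fit in $[0,1)$.

We claim that $U$ and $(\tau_i)_{i\notin U}$ never depend on the input. This is true initially. These data determine whether a step is forced, which example a forced step chooses for a given $\xi_t$, and where the intervals of groups (a) and (b) lie. An outcome in group (c) and an idle outcome both leave these data unchanged. The claim follows by induction. At the end $U=\emptyset$, so it covers all the final times. ∎

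**Lemma 2.** The final times of a block are the first uses of the examples in that block. Hence the variable $h_i$ at step $t$ equals $h_{t,i}$, and part 1 follows from Lemma 1.

For part 2, the inequality $\beta_2^{-h}-1\ge\lambda h$ gives $Z\le2\sqrt{n/\lambda}$. Since $1-\beta_2\le\lambda$, it follows that $A\le4$. For $h\le n$ we have $\beta_2^{-h}-1\le e^\rho n(1-\beta_2)$, which gives $A\ge e^{-\rho}$. Also $H\lambda\le1+2\rho$ and $1\le h_{t,i}<2H$. Consequently

$$
e^{-\rho/2}\sigma\le\sqrt{V_t}\le2e^{H\lambda}\sigma\le\kappa\sigma,\qquad |w_t|\le\frac Zne^{H\lambda}\le\frac\kappa{\sqrt\rho}.
$$

The lower bound on nonzero weights follows from $p(h)\le1$.

For part 3, the set $U$ evolves by itself. A free step deletes any given element with probability $q$, and a forced step deletes a uniformly chosen element. This evolution is symmetric in the examples and uses only the variables of the block. A forced step has $t-(k-1)H=|U|\le n$, so it is not in $\mathcal T$.

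For part 4, the first $H-n$ iterations are free, and afterwards $\mathbb E|U|=n(1-q)^{H-n}$. This bounds the expected number of forced steps in the block. If $\rho\le1/2$, then $\lambda\le1/4$ and $H=\lceil1/\lambda\rceil$. Thus $2H\lambda\le5/2$, $H-n\ge1/(2\lambda)$ and $n/H\le\rho$. Finally,

$$
q(H-n)\ge\frac1{2\sqrt{n/\lambda}\,\sqrt{e^{5/2}-1}}\cdot\frac1{2\lambda}\ge\frac1{14\sqrt\rho}. \qquad ∎
$$

### B PROOF OF THEOREM 1

For $s\le t$, define

$$
y_{s,t}=\frac{g_s}{\sqrt{v_t}+\epsilon},\qquad c_{s,t}=\alpha_t(1-\beta_1)\beta_1^{t-s},\qquad B=\frac{(1-\beta_1)\sqrt N}{1-\gamma}.
$$

On any schedule, $v_t\ge\beta_2^{t-s}g_s^2/N$. Hence

$$
\theta_{t+1}-\theta_t=-\sum_{s\le t}c_{s,t}\,y_{s,t},\qquad\|y_{s,t}\|_\infty\le\sqrt N\beta_2^{-(t-s)/2},\qquad\|\theta_{t+1}-\theta_t\|_\infty\le B\alpha_t .
\tag{4}
$$

In particular each iterate is bounded, so all the expectations below exist.

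Put $\bar\alpha_t=\max_{l\le t}\alpha_l/(1+t-l)$ and $\Lambda_t=L\sqrt d\,B\bar\alpha_t$. Then $\alpha_t\le\bar\alpha_t$ and $\sum_{t\le T}\bar\alpha_t^2\le2\sum_{t\le T}\alpha_t^2$. By (4),

$$
L\|\theta_{r'}-\theta_r\|_2\le\Lambda_t(1+t-r)^2\qquad(r\le r'\le t).
\tag{5}
$$

By the triangle inequality, $\sigma$ is $L$-Lipschitz in the Euclidean norm. On the cone $|a|\le b$, the function $a^2/(b+\epsilon)$ has partial derivatives bounded by $2$ and $1$ in absolute value. Therefore

$$
|S(\theta)-S(\theta')|\le3\sqrt d\,L\|\theta-\theta'\|_2 .
\tag{6}
$$

We freeze the parameter at the start of the previous block. For $s$ in block $k$, let $\vartheta_s=\theta_{(k-2)H+1}$ if $k\ge2$, and $\vartheta_s=\theta_1$ if $k=1$. By Lemma 2(1), $\vartheta_s$ depends only on the random variables of blocks $1,\dots,k-1$. Define

$$
X_{s,t}=\Big\langle\nabla f(\vartheta_s),\ \frac{w_s\nabla f_{i_s}(\vartheta_s)}{\sqrt{V_t(\vartheta_s)}+\epsilon}\Big\rangle .
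$$

**Lemma 3.** *For every realization of BIS or BIS$^+$,*

$$
\sum_{s\le t\le T}c_{s,t}X_{s,t}\le f(\theta_1)-f^*+C\Big(dL\sum_{t\le T}\alpha_t^2+\sqrt d\,\|\sigma(\theta_1)\|_2\max_{t\le T}\alpha_t\Big).
$$

*Proof.* Smoothness and (4) give

$$
\sum_{s\le t\le T}c_{s,t}\langle\nabla f(\theta_t),y_{s,t}\rangle\le f(\theta_1)-f^*+\tfrac12dLB^2\sum_{t\le T}\alpha_t^2 .
\tag{7}
$$

We compare each inner product with $X_{s,t}$. Fix $s\le t$, and write $\ell=t-s$, $\vartheta=\vartheta_s$, $y=y_{s,t}$ and $Y=\sqrt N\beta_2^{-\ell/2}$. Put

$$
\hat g_r=w_r\nabla f_{i_r}(\vartheta),\qquad\hat y=\frac{\hat g_s}{\sqrt{V_t(\vartheta)}+\epsilon},\qquad\Delta=\Big((1-\beta_2)\sum_{r\le t}\beta_2^{t-r}(g_r-\hat g_r)^2\Big)^{1/2}.
$$

Identity (2) gives $V_t(\vartheta)=\beta_2^tV_0(\vartheta)+(1-\beta_2)\sum_{r\le t}\beta_2^{t-r}\hat g_r^2$. By the triangle inequality and Lemma 2(2), we have entrywise

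$$
\big|\sqrt{v_t}-\sqrt{V_t(\vartheta)}\big|\le\Delta+\kappa\beta_2^{t/2}\sigma(\vartheta),\qquad|g_s-\hat g_s|\le Y\Delta .
$$

We also have the identity

$$
\big(\sqrt{V_t(\vartheta)}+\epsilon\big)(y-\hat y)=(g_s-\hat g_s)+y\big(\sqrt{V_t(\vartheta)}-\sqrt{v_t}\big).
$$

It remains valid when a denominator is zero, since the corresponding numerator is then zero. Using $|\nabla f(\vartheta)|\le\sigma(\vartheta)\le\kappa\sqrt{V_t(\vartheta)}$ and $\|y\|_\infty\le Y$, we obtain

$$
\big|\langle\nabla f(\theta_t),y\rangle-X_{s,t}\big|\le Y\sqrt d\,\Big(L\|\theta_t-\vartheta\|_2+2\kappa\|\Delta\|_2+\kappa^2\beta_2^{t/2}\|\sigma(\vartheta)\|_2\Big).
\tag{8}
$$

Let $P=\Lambda_t(2H+\ell)^2$. We bound the three terms in turn.

First, (5) gives $L\|\theta_t-\vartheta\|_2\le P$.

Second, $\|g_r-\hat g_r\|_2\le\bar w\big(\Lambda_t(1+t-r)^2+P\big)$. We have $(1-\beta_2)\sum_{l\ge0}\beta_2^l(1+l)^4\le24N^4$ and $N\le1+1/\lambda\le2H$. Minkowski's inequality then gives $\|\Delta\|_2\le6\bar wP$.

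Third, $\|\sigma(\vartheta)\|_2\le\|\sigma(\theta_1)\|_2+\Lambda_tt^2$ by (5), and $t^2\beta_2^{t/2}\le(4/(e\lambda))^2\le(2H)^2$.

The right side of (8), multiplied by $c_{s,t}$, is therefore at most

$$
\alpha_t(1-\beta_1)\sqrt{dN}\,\gamma^\ell\Big((1+12\kappa\bar w+\kappa^2)\,\Lambda_t(2H+\ell)^2+\kappa^2\beta_2^{t/2}\|\sigma(\theta_1)\|_2\Big).
$$

Sum over $\ell\ge0$ and $t\le T$, using

$$
\sum_{\ell\ge0}\gamma^\ell(2H+\ell)^2\le\frac{8H^2}{(1-\gamma)^3},\qquad\sum_{t\le T}\alpha_t\Lambda_t\le2L\sqrt d\,B\sum_{t\le T}\alpha_t^2,\qquad\sum_{t\ge1}\beta_2^{t/2}\le2H .
$$

Together with (7), this proves the inequality. The constant has the stated form because $N\le2H$ and $\bar w\le\kappa\sqrt H$. ∎

Now fix $s\le t$ and condition on all the random variables except $\xi_s$ and $\zeta_s$. By Lemma 2(1), this fixes $\vartheta_s$, the waiting times at $s$ and at $t$, and whether $s$ is free. It therefore fixes $V_t(\vartheta_s)$.

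A free step uses example $i$ with probability $p(h_{s,i})$ and weight $1/(np(h_{s,i}))$. A forced step has a fair sign. Hence

$$
\mathbb EX_{s,t}=\mathbb E\Big[\mathbf 1\{s\text{ is free}\}\sum_j\frac{\nabla_jf(\vartheta_s)^2}{\sqrt{V_{t,j}(\vartheta_s)}+\epsilon}\Big].
\tag{9}
$$

This is always nonnegative. For $s\in\mathcal T$ it is at least $\mathbb ES(\vartheta_s)/\kappa$, by parts 2 and 3 of Lemma 2.

Take expectations in Lemma 3 and keep only the terms with $t=s\in\mathcal T$. This bounds

$$
\frac{1-\beta_1}\kappa\sum_{s\in\mathcal T,\ s\le T}\alpha_s\,\mathbb ES(\vartheta_s)
$$

by the right side of Lemma 3. Finally, (5) and (6) give

$$
\sum_{s\le T}\alpha_s|S(\theta_s)-S(\vartheta_s)|\le12H^2\sqrt d\sum_{s\le T}\alpha_s\Lambda_s\le CdL\sum_{s\le T}\alpha_s^2 .
\tag{10}
$$

Since $1-\beta_1\ge1-\gamma$, the theorem follows. ∎

### C PROOFS OF COROLLARIES 1.1 AND 1.2

For $T\ge H$, at least $T/4$ of the first $T$ steps lie in $\mathcal T$. For both choices of step size in Corollary 1.1, these steps have total step size at least $\alpha\sqrt T/4$. The sum $\sum_{t\le T}\alpha_t^2$ is at most $\alpha^2$ for the first choice and $\alpha^2(1+\log T)$ for the second. Theorem 1 and (1) give Corollary 1.1.

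For Corollary 1.2, write $S_t=S(\theta_t)$. Theorem 1 and monotone convergence give $\sum_{t\in\mathcal T}\alpha_tS_t<\infty$ almost surely. By (4) and (6), $|S_{t+1}-S_t|\le c\alpha_t$ with $c=3dLB$.

If $t\notin\mathcal T$ and $t>n$, then $t-n\in\mathcal T$ and $\alpha_tS_t\le\alpha_{t-n}S_{t-n}+cn\alpha_{t-n}^2$. Hence $\sum_t\alpha_tS_t<\infty$. It follows that

$$
|S_{t+1}^2-S_t^2|\le2c\alpha_tS_t+c^2\alpha_t^2
$$

is summable, so $S_t$ converges. The limit is zero because $\sum\alpha_t=\infty$. The last assertion follows from (1), which gives

$$
S\ge\frac{\|\nabla f\|_2^2}{\sqrt{D_0}+\sqrt{D_1}\,\|\nabla f\|_2+\epsilon}. \qquad ∎
$$

### D PROOFS OF THEOREM 2 AND COROLLARY 2.1

Lemma 3 and (10) still apply. In (9) there is one more term, $\mathbb E[\mathbf 1\{s\text{ is forced}\}X_{s,t}]$.

By Lemma 2(3), the event that $s$ is forced with $i_s=i$ is independent of $\vartheta_s$ and has probability $\delta_s/n$. By Lemma 2(2) and Cauchy–Schwarz, the absolute value of the new term is at most

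$$
\delta_s\kappa\bar w\ \mathbb E\sum_j\frac{|\nabla_jf(\vartheta_s)|\,\mu_j(\vartheta_s)}{\sigma_j(\vartheta_s)+\epsilon}\le\delta_s\kappa\bar w\ \mathbb E\sqrt{S(\vartheta_s)M(\vartheta_s)} .
$$

Within a block, $\vartheta_s$ is a single point $\vartheta$, and at least $H/2$ steps lie in $\mathcal T$. Also $c_{s,s}=\alpha(1-\beta_1)$ and $\sum_{t\ge s}c_{s,t}\le\alpha$. The steps $s$ of one block therefore contribute to $\sum c_{s,t}\mathbb EX_{s,t}$ at least

$$
\alpha H\,\mathbb E\Big[\frac{1-\beta_1}{2\kappa}S(\vartheta)-\delta\kappa\bar w\sqrt{S(\vartheta)M(\vartheta)}\Big]\ge\alpha H\,\mathbb E\Big[\frac{1-\beta_1}{4\kappa}S(\vartheta)-\frac{\kappa^3\delta^2\bar w^2}{1-\beta_1}M(\vartheta)\Big].
$$

Sum over the blocks, apply Lemma 3 and (10), and divide by $\alpha T(1-\beta_1)/(4\kappa)$. By Lemma 2(4), the coefficient of $\max_t\mathbb EM(\theta_t)$ is

$$
\frac{4\kappa^4\delta^2\bar w^2}{(1-\beta_1)^2}\le\frac{4\kappa^6\rho\,e^{-1/(7\sqrt\rho)}}{(1-\beta_1)^2}.
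$$

Since $\kappa\le6e$, this proves Theorem 2.

In Corollary 2.1 we have $e^{-1/(7\sqrt\rho)}=1/T$, $H=O(n\log^2T)$ and $M\le dG$. For large $T$, $\gamma$ is bounded away from one. Apply Theorem 2 to the complete blocks within the first $T$ steps, and use (1). ∎

### E PROOFS OF THEOREM 3 AND COROLLARY 3.1

Dividing the losses and $\epsilon$ by $G_0$ does not change the iterates. We may therefore assume $G_0=1$ and $\epsilon\le1/(R\sqrt N)$. Then $g_{s,j}=-w_s$ for $j\ne i_s$, and $|g_{s,j}|\le2nw_s$ for all $j$. Since $f(\theta)\ge\sum_j|\theta^{(j)}|$, it suffices to show that

$$
\sum_j\big(\theta_{T+1}^{(j)}-\theta_1^{(j)}\big)=-\sum_{s\le t\le T}\sum_jc_{s,t}\,y_{s,t,j}
\tag{11}
$$

tends to infinity.

For a given $s$, the terms with $j=i_s$ contribute at least $-B\alpha_s$ in total, by (4) and the monotonicity of the step sizes. All other terms contribute nonnegative amounts. Among those we keep only the ones with $t=s$.

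Group the steps of nonzero weight into consecutive windows of $K$ steps each. Window $k$ ends at time $b_k=t_{kK}$. Put $b_0=0$ and $a_k=\alpha_{b_k}$, and note that $b_k-b_{k-1}\ge K$. Call window $k$ *good* if

$$
\|v_{b_{k-1}}\|_\infty\le\frac{\beta_2^{-K}}{NR^2}.
$$

**A good window contributes at least $2KBa_k$.** Put $\tilde w_s=\beta_2^{-s/2}w_s$, and let $\Sigma$ be the sum of $\tilde w_s$ over the window. Its last term gives $\Sigma\ge\beta_2^{-(b_{k-1}+K)/2}/R$.

At least $n-K$ examples $j$ are not used in the window. For such a $j$ and any step $s$ of the window,

$$
\beta_2^{-s}v_{s,j}\le\beta_2^{-b_{k-1}}v_{b_{k-1},j}+\frac{\Sigma^2}N\le\frac{2\Sigma^2}N,\qquad\epsilon\le\frac{w_s}{\sqrt N}\le\sqrt{v_{s,j}} .
$$

Summing over the window,

$$
\sum_s\frac{w_s}{\sqrt{v_{s,j}}+\epsilon}\ge\sum_s\frac{\tilde w_s}{2\Sigma\sqrt{2/N}}\ge\frac{\sqrt N}3 .
$$

The retained terms of the window thus total at least

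$$
a_k(1-\beta_1)(n-K)\frac{\sqrt N}3=\frac{a_kB(1-\gamma)(n-K)}3\ge2KBa_k .
$$

**Most windows are good.** Let $Q_k=\sum_{s\le b_k}\beta_2^{(b_k-s)/4}\sqrt{w_s}$. Subadditivity of the fourth root gives $(Nv_{b_k,j})^{1/4}\le\sqrt{2n}\,Q_k$. The choice of $K$ gives $\beta_2^{-K/4}\ge(3nR)^2$. So if window $k+1$ is not good, then $\sqrt{2n}\,Q_k>9n^2R^{3/2}$. On the other hand,

$$
\sum_{k\le J}Q_k\le\frac1{1-\beta_2^{K/4}}\sum_{s\le b_J}\sqrt{w_s}\le2KJ\big(\sqrt R+o(1)\big).
$$

Since $K\le n$, the windows that are not good have upper density at most $2K\sqrt{2n}/(9n^2R)<1/3$.

**Summation.** The terms with $j=i_s$ contribute at least $-KB\alpha_1$ for the first window, and at least $-KBa_k$ for window $k+1$. Let $x_k=1$ if window $k$ is good, and $x_k=-1$ otherwise. For $b_J\le T<b_{J+1}$, the quantity (11) is at least

$$
KB\Big(-\alpha_1+\sum_{k\le J}a_kx_k\Big).
$$

By the density bound, the partial sums of $x_k-1/4$ are bounded below by some constant $-c\le0$. Since $a_k$ is nonincreasing, summation by parts gives

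$$
\sum_{k\le J}a_kx_k\ge\frac14\sum_{k\le J}a_k-ca_1 .
$$

Finally, $\sum_ka_k\ge\frac1K\sum_{l>K}\alpha_{t_l}=\infty$. This proves Theorem 3.

For Corollary 3.1, importance weights satisfy $w_t\ge1/n$. Their conditional mean, given the past and $p_t$, is at most one. Hence $\sqrt{w_t}$ has conditional mean and conditional variance at most one. The strong law for martingale differences with bounded variances gives $\limsup_T\frac1T\sum_{t\le T}\sqrt{w_t}\le1$ almost surely. Theorem 3 therefore applies to almost every realization. ∎

### F PROOF OF PROPOSITION 1

We have $f'/\mu=x/(10+x)\ge x/11$, which proves the first assertions. Put

$$
a=(1+x/5)(n-1),\qquad b=\beta_2v_{t-1}+1-\beta_2,\qquad c=(1-\beta_2)(a^2-1).
$$

Since $b$ is independent of $i_t$,

$$
n\,\mathbb E\frac{g_t}{\sqrt{v_t}}=a\,\mathbb E\big[(b+c)^{-1/2}\big]-(n-1)\,\mathbb E\big[b^{-1/2}\big].
$$

For $n\ge3$ we have $a^2-1\ge n$. Thus $\mathbb Eb\le1+(a^2-1)/n\le2(a^2-1)/n$, and so $c/\mathbb Eb\ge x/2$.

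The function $b^{-1/2}$ is decreasing, while $\sqrt{b/(b+c)}$ is increasing and concave. Chebyshev's association inequality and Jensen's inequality give

$$
\mathbb E\big[(b+c)^{-1/2}\big]\le\mathbb E\big[b^{-1/2}\big]\ \mathbb E\sqrt{\frac b{b+c}}\le\frac{\mathbb E\big[b^{-1/2}\big]}{\sqrt{1+x/2}} .
$$

Since $(1+x/5)^2<1+x/2$ for $0<x\le1$, we conclude that $\mathbb E[g_t/\sqrt{v_t}]<0$. Hence $\mathbb E\theta_{t+1}>\mathbb E\theta_t$. ∎
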